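# Constant-Competitive Online Directed Steiner Trees: A Characterization by Excluded Minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the classes of graphs on which the online directed Steiner tree problem has a bounded competitive ratio. The graph is known in advance, and the two directions of each edge have arbitrary non-negative weights. We prove that the ratio is bounded if and only if the class excludes some apex-forest as a minor. This holds both for deterministic algorithms and for randomized algorithms against oblivious adversaries. In particular, there are deterministic algorithms with a constant ratio on outerplanar digraphs and with ratio $2^{O(k\log k)}$ on digraphs whose underlying graphs have pathwidth less than $k$. On a minor-closed class containing all apex-forests, the deterministic ratio is $\Omega(\log n)$, where $n$ is the number of vertices.

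## 1 Introduction

In the online directed Steiner tree problem, we are given a graph $G$, a root $s$, and a non-negative weight for each of the two arcs $(x,y)$ and $(y,x)$ of every edge $xy$. Vertices are requested one at a time. After each request, an algorithm must irrevocably buy arcs so that it owns a directed path from $s$ to the requested vertex. The algorithm is *$\rho$-competitive* if its cost never exceeds $\rho$ times the minimum weight of an out-tree containing the requests. The edge-weighted, vertex-weighted, and asymmetric Steiner tree problems on $G$ are special cases.

For undirected edge weights, Imase and Waxman [13] proved that the deterministic ratio is $\Theta(\log n)$, already on series-parallel graphs. Embeddings into random trees give constant randomized ratios on outerplanar graphs [10], $k$-outerplanar graphs [5], and graphs of bounded pathwidth [14]. Matsubayashi [15] obtained a constant deterministic ratio on outerplanar graphs by buying detours in place of shortest paths. His result raises the question of which topologies allow an online algorithm to stay within a constant factor of the optimum.

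These upper bounds depend on symmetric distances. On general digraphs, the ratio can be linear in the number of requests [19], while a randomized ratio polylogarithmic in $n$ is possible [4]. Bounds are also known for bounded asymmetry [1] and for vertex weights on minor-free graphs [11]. To our knowledge, no constant ratio was known for outerplanar digraphs or for digraphs of bounded pathwidth.

We answer the question for the directed problem. An *apex-forest* is a graph that becomes a forest when one vertex is deleted. We prove that **a class of graphs has a bounded competitive ratio, over all weights and roots, if and only if some apex-forest is a minor of none of its members** (Theorem 4).

We first handle bounded pathwidth (Sect. 3). We then describe the 2-separations of graphs excluding an apex-forest (Sect. 4) and give the general algorithm (Sect. 5). The lower bounds (Sect. 6) adapt those for the parking permit problem [16, 17]. Table 1 compares the results. Our constants are large, and we do not analyze running time.

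**Table 1.** Competitive ratios for online Steiner trees

| Graphs | Weights | Ratio | Algorithm | Source |
|---|---|---|---|---|
| Series-parallel | Undirected | $\Theta(\log n)$ | Deterministic | [13] |
| Outerplanar | Undirected | $O(1)$ | Deterministic | [15] |
| $k$-outerplanar | Undirected | $2^{O(k)}$ | Randomized | [5] |
| Pathwidth $k$ | Undirected | $(4k)^{k^3+1}$ | Randomized | [14] |
| Excluding a fixed minor | Vertex | $O(\log n)$ | Deterministic | [11] |
| Pathwidth $<k$ | Directed | $2^{O(k\log k)}$ | Deterministic | Theorem 1 |
| Excluding a fixed apex-forest | Directed | $O(1)$ | Deterministic | Theorem 2 |
| Apex-forests | Directed | $\Omega(\log n)$ | Deterministic | Theorem 3 |
| Apex-forests | Directed | Unbounded | Randomized | Theorem 3 |

Outerplanar graphs exclude the apex-forest $K_{2,3}$, so their ratio stays constant under arbitrary asymmetry and vertex weights. Apex-forests are 2-outerplanar, so the result of [5] has no directed analogue for $k\ge2$. Among minor-closed classes, those with a bounded ratio are exactly those of bounded layered pathwidth, by [9].

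Our structural tools are Tutte's decomposition [18] and a theorem from Dang's thesis [7], which extends results of [8, 12] to 3-connected graphs. The outerplanar and bounded-pathwidth cases do not need Dang's theorem.

## 2 Preliminaries

Graphs are finite and loopless. We assume that they are connected, since only the component of the root matters. Minors, pathwidth, and connected vertex sets refer to the undirected graph, whereas distances are directed. A *path decomposition* is a sequence of vertex sets, called *bags*, in which each edge lies in some bag and each vertex occupies a nonempty interval of bags. The pathwidth is less than $k$ if the bags can have size at most $k$.

We write $V_G$ for the vertex set of $G$, $w(F)$ for the weight of an arc set $F$, and $a^+$ for $\max\{a,0\}$. A vertex is *reached* if the bought arcs contain a path from $s$ to it. The pair $(G,s)$ is *$\rho$-good* if it has a deterministic $\rho$-competitive algorithm for every choice of weights. We use the following observations.

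- The bought arcs need not form a tree. A growing out-tree can be selected from them online at no greater cost.
- Parallel edges are harmless, since only a cheapest arc in each direction is needed.
- Arcs may be *missing*, provided that the requests remain reachable. Give each missing arc a weight exceeding the total weight of the present arcs. An algorithm about to buy it can buy all present arcs instead.
- An instance on a minor of $G$ can be simulated on $G$, using weight zero inside branch sets and missing arcs for deleted edges.
- Root each block at its vertex nearest to $s$. If all rooted blocks are $\rho$-good, so is $(G,s)$. A request induces one request in each block on the way to it, and the optimum is the sum of the optima of the blocks.

A *list* is a nonempty family of arc sets. The next lemma is a form of the standard frequency argument for set cover [2].

**Lemma 1.** *There is a deterministic procedure* Choose *that receives lists of size at most $L$ one at a time and, after each list, owns one of its members. Its total cost is at most $L\,w(F^*)$ for every arc set $F^*$ that contains a member of each list.*

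*Proof.* Maintain a payment for each arc, and buy the arc when the payment equals its weight. The *deficit* of a set is its unpaid weight. Let $\delta$ be the least deficit in the current list. For each member in turn, pay $\delta$ toward it, stopping early if it becomes fully paid. This completes a member and costs at most $L\delta$. The deficit of every member falls by at least $\delta$, and hence so does that of $F^*$. □

The lists may depend on earlier purchases, and $F^*$ may be selected in hindsight.

## 3 Algorithm for Bounded Pathwidth

We give each vertex a short list of ways to reach it. Such lists resemble embeddings with several copies of each vertex [3], which have been used for planar digraphs in [6]. Here both the list size and the loss are independent of $n$. Let $C_k:=462^k\,k!$.

**Lemma 2.** *Let $D$ be a weighted digraph in which every vertex is reachable from $s$, and suppose that $D-s$ has a path decomposition with bags of size at most $k$. There are lists $\Lambda(x)$, $x\in V_D$, of size at most $k!$ such that:*

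1. *every member of $\Lambda(x)$ contains a path from $s$ to $x$;*
2. *for every out-tree $T$ rooted at $s$, some arc set of weight at most $C_k\,w(T)$ contains a member of $\Lambda(x)$ for all $x\in V_T$.*

*Proof.* We use induction on $k$; the case $k=0$ is trivial. Let the bags be $B_1,\dots,B_\ell$, and let $I(x)$ be the interval of positions of $x$. Let $r(x)$ be the distance from $s$ to $x$. If $r(x)=0$, then $\Lambda(x)$ consists of one path of weight zero. Otherwise, $x$ has *level* $\lfloor\log_2 r(x)\rfloor$.

*Construction.* For an integer $i$, an interval of positions is *$i$-cheap* if some out-tree rooted at $s$ of weight at most $9k2^i$ meets all its bags. Scanning from the left, repeatedly find the first uncovered $i$-cheap position and take the longest $i$-cheap interval starting there. These intervals are the *$i$-cells*. Cells for different $i$ are regarded as different.

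For an $i$-cell $J$, fix a witnessing tree $Z_J$. Let $D_J$ be induced by the vertices in the bags of $J$ that are outside $Z_J$. Add a new root with an arc to each of these vertices. This arc stands for a shortest path from $Z_J$ in $D$ and has its weight. Every bag has lost a vertex, so induction gives lists for $D_J$.

For $x$ with $r(x)>0$, fix $j(x)\in I(x)$. For each level $i$ occurring in $B_{j(x)}$, the position $j(x)$ lies in an $i$-cell $J$. If $x$ is in $Z_J$, put $Z_J$ into $\Lambda(x)$. Otherwise, put in the union of $Z_J$ with each member of the list of $x$ in $D_J$, expanding the new arcs into their paths. This gives at most $k!$ sets, and property 1 holds.

*Runs.* Fix $T$. Let $\varphi(j)$ be the maximum of $r$ on $V_T\cap B_j$. Set $\varphi(j)=0$ if this set is empty or $j\in\{0,\ell+1\}$.

For $t\ge0$, each component of $T$ restricted to $\{r>t\}$ occupies an interval of positions. It is entered by one arc $(x,y)$ with $r(x)\le t<r(y)$. Integrating over $t$ shows that the total variation of $\varphi$ is at most
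$$2\sum_{(x,y)\in T}(r(y)-r(x))^+\le2w(T).$$

An *$i$-run* is a maximal interval on which $2^{i-1}\le\varphi<2^{i+2}$, provided that it contains a position with $2^i\le\varphi<2^{i+1}$. Truncate $\varphi$ to the range $[2^{i-1},2^{i+2}]$. The truncated function changes by at least $2^{i-1}$ between that position and the position following the run. These ranges cover almost every positive number three times. Hence
$$\sum_i\ \sum_{i\text{-runs }R}2^i\le12\,w(T).\tag{1}$$

For an interval $I$, let $w_T(I)$ be the weight of the arcs of $T$ whose heads $x$ satisfy $I(x)\subseteq I$. Each position is in at most three runs, so
$$\sum_R w_T(R)\le3\,w(T).\tag{2}$$

*Cells meeting a run.* Let $I$ be a subinterval of an $i$-run $R$, and let $I^\circ$ be $I$ without its ends. Consider the vertices of $T$ in the bags of $I$. At most $2k$ of them lie in the end bags, and each has $r<2^{i+2}$. Every other such vertex $x$ has $I(x)\subseteq I^\circ$, and its parent is $s$ or lies in a bag of $I$. All these vertices can therefore be reached at cost at most $8k2^i+w_T(I^\circ)$. They meet every bag of $I$, so $I$ is $i$-cheap whenever $w_T(I^\circ)\le2^i$.

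In particular, $i$-cells cover $R$. If $J$ is one of these cells other than the first and last, then $J$ together with the next position is contained in $R$ and is not $i$-cheap. Thus $w_T(J)>2^i$. Summing over all $i$ and all pairs of an $i$-run $R$ and an $i$-cell $J$ meeting it, we obtain from (1) and (2)
$$\sum_{(R,J)}2^i\le27\,w(T).$$

*Cost.* For each such pair, the vertices of $T$ in the bags of $R\cap J$ that are outside $Z_J$ lie in an out-tree of $D_J$ of weight at most $8k2^i+w_T(R\cap J)$. To form it, use root arcs for vertices in the end bags and for vertices whose parents are in $Z_J$. Use the arcs of $T$ for the others.

Apply the induction hypothesis to each of these out-trees, and add the trees $Z_J$. The total weight is at most
$$243k\,w(T)+C_{k-1}(216k+3)\,w(T)\le C_k\,w(T).$$
For $x\in V_T$ with $r(x)>0$, let $i=\lfloor\log_2\varphi(j(x))\rfloor$. This level occurs in $B_{j(x)}$, and $j(x)$ lies in an $i$-run and an $i$-cell. That pair supplies a member of $\Lambda(x)$. Adding the paths of weight zero proves property 2. □

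Passing $\Lambda(x)$ to Choose whenever $x$ is requested gives the following.

**Theorem 1.** *If $G$ has pathwidth less than $k$, then $(G,s)$ is $462^k(k!)^2$-good for every $s$.*

The lists also let us replace edges by larger graphs.

**Lemma 3.** *Let $N$ have pathwidth less than $k$. Obtain $G$ by replacing some edges $e$ of $N$ with connected graphs $G_e$, each meeting the rest of $G$ only in the ends of $e$. Suppose that $(G_e+e,x)$ is $\rho'$-good for both ends $x$ of each replaced edge. Then $(G,s)$ is $3(k!)^2(C_k+\rho')$-good for every $s\in V_N$.*

*Proof.* Let each arc of a replaced edge $e$ stand for a shortest path in $G_e$, and apply Lemma 2 to $N$.

For each replaced edge $e$ and each nonempty set $A$ of its ends, simulate a $\rho'$-competitive algorithm on $G_e$ with the vertices of $A$ as free sources. Such an algorithm is obtained from $G_e+e$ by making the arcs of $e$ missing or free.

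For a request $x\in V_N$, pass $\Lambda(x)$ to Choose. For any other request in $G_e$, update the three simulations for $e$. Then pass all sets formed by selecting $A$, one member of $\Lambda(a)$ for each $a\in A$, and the current solution of the simulation for $A$. There are at most $3(k!)^2$ such sets, and each reaches the request.

An optimal out-tree $T$ induces an out-tree of $N$ on $V_T\cap V_N$ of weight at most $w(T)$. Take the arc set given for it by Lemma 2. For each $e$ with requests, add the final solution for the set $A$ of ends of $e$ lying in $T$. This solution costs at most $\rho'$ times the weight of $T$ inside $G_e$. The union has weight at most $(C_k+\rho')w(T)$ and contains a member of every list. Lemma 1 completes the proof. □

## 4 Graphs Excluding an Apex-Forest

**Decomposition.** Let $G$ be a simple 2-connected graph. By Tutte's theorem [18], $G$ is assembled from graphs called *torsos*, indexed by the nodes of a tree. Adjacent torsos are glued along a common *virtual edge*, which is then deleted. Each torso is a cycle of length at least three, a *dipole* (two vertices with at least three parallel edges), or a simple 3-connected minor of $G$. No two dipoles are adjacent.

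Fix an edge $e$ at $s$, and root the tree at the node containing $e$. For a node $\tau$, let $e_\tau$ be the virtual edge shared with its parent; at the root, let $e_\tau=e$. The ends of $e_\tau$ are the *terminals* of $\tau$.

Let $G_\tau$ be formed by the edges of $G-e$ in the subtree of $\tau$. Its non-terminal vertices are *interior* and have no neighbors outside $G_\tau$. The graph $G_\tau$ is connected, and $G_\tau+e_\tau$ is 2-connected. Two nodes are *incomparable* if neither is a descendant of the other. In that case, their graphs share only common terminals.

Let $\hat G_\tau$ be $G_\tau$ together with $e_\sigma$ for all nodes $\sigma$ in the subtree of $\tau$, including $\tau$. A *pair in $\tau$* consists of two disjoint vertex sets, each connected in $\hat G_\tau$. It *splits* $\sigma$ if each set contains one terminal of $\sigma$.

**Rank.** Leaves have rank 0. Suppose that the maximum rank of a child of $\tau$ is $h$. Then $\tau$ has rank $h+1$ if some pair in $\tau$ splits $\tau$ and two incomparable descendants of rank $h$. Otherwise, $\tau$ has rank $h$.

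**Lemma 4.** *Let $\tau$ have rank $h$.*

*(a) No pair in $\tau$ splits $\tau$ and two incomparable descendants of rank $h$.*

*(b) No pair in $\tau$ splits three pairwise incomparable descendants of rank $h$.*

*Proof.* Part (a) follows from the definition. For (b), enlarge an offending pair to a partition $(X,Y)$ of the vertices of $\hat G_\tau$ into connected sets. By (a), we may assume that both terminals of $\tau$ are in $X$.

By 2-connectivity, there are paths from the two terminals to $Y$ that are disjoint outside $Y$. Extend their parts in $X$ to a partition of $X$ into connected sets $X'$ and $X''$. One of them, say $X'$, contains terminals of two of the three descendants. Then $(X',X''\cup Y)$ contradicts (a). □

The next proof is related to the extraction of apex-forests from nested ears in [12].

**Lemma 5.** *If $G$ has no $H$ minor, where $H$ is an apex-forest with $m+1\ge2$ vertices, then every rank is less than $6m$.*

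*Proof.* Define rooted trees $\Gamma_\alpha$ as follows. The tree $\Gamma_0$ is a single vertex. The tree $\Gamma_{\alpha+1}$ consists of two copies of $\Gamma_\alpha$ with their roots joined, and is rooted at either of these roots. Every rooted tree with at most $m$ vertices is a rooted subtree of $\Gamma_m$, by induction after deleting an edge at the root.

A *certificate of type $(\alpha,\beta)$* for $\tau$ consists of disjoint sets $X,Y$, connected in $G_\tau$ and containing one terminal each, with the following properties. The set $X$ contains a minor model of $\Gamma_\alpha$ whose root branch set contains the terminal, and every branch set has a neighbor in $Y$. Symmetrically, $Y$ contains such a model of $\Gamma_\beta$.

Type $(0,0)$ always exists, and either coordinate can be lowered. Let $f(\tau)$ be the maximum of $\alpha+\beta$. By Menger's theorem, two disjoint paths in $G_\tau$ link the terminals of $\tau$ to those of any descendant $\sigma$. Adding them to the root branch sets gives $f(\tau)\ge f(\sigma)$.

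*Claim.* Suppose that a pair $(X,Y)$ in $\tau$ splits $\tau$ and incomparable descendants $\sigma_1,\sigma_2$. If $\sigma_1$ and $\sigma_2$ have different terminal sets and $f(\sigma_1),f(\sigma_2)\ge g$, then $f(\tau)\ge g+1$.

We first normalize the pair. If $X$ contains both terminals of a node $\sigma$, then $Y$ avoids $G_\sigma$, because $Y$ is connected and contains a terminal of $\tau$. Add all such $G_\sigma$ to $X$, and do likewise for $Y$. The sets remain disjoint and are now connected in $G_\tau$. Next, delete the interior vertices of $G_{\sigma_1}$ and $G_{\sigma_2}$ from both sets. Each set contains only one terminal of each $\sigma_i$, so it remains connected.

Take certificates $(X_i,Y_i)$ for $\sigma_i$ with $\alpha_i+\beta_i=g$, oriented so that the terminal in $X_i$ belongs to $X$. Consider $X\cup X_1\cup X_2$ and $Y\cup Y_1\cup Y_2$. Adding $X$ and $Y$ to suitable root branch sets gives type $(\max_i\alpha_i,\max_i\beta_i)$. This proves the claim if $\alpha_1\ne\alpha_2$.

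If $\alpha_1=\alpha_2$, we may assume by symmetry that the terminals of $\sigma_1$ and $\sigma_2$ in $X$ differ. Partition $X$ into two connected sets containing one of them each, and add these sets to the respective root branch sets. This gives type $(\alpha_1+1,\beta_1)$ and proves the claim.

We now show by induction on $g$ that rank at least $3g$ implies $f\ge g$. For $g\ge1$, it suffices to consider a lowest node $\tau$ of rank $3g$. Some normalized pair splits $\tau$ and incomparable descendants $\sigma_1,\sigma_2$ of rank $3g-1$. If their terminal sets differ, apply the claim.

Otherwise, take a child of $\sigma_1$ of rank at least $3g-2$, and a child of that child of rank at least $3g-3$. One of these two nodes, say $\sigma'$, has a different terminal set from $\sigma_1$, since no two dipoles are adjacent. Extend the pair along two disjoint paths in $G_{\sigma_1}$ to the terminals of $\sigma'$. The claim now applies to $\sigma'$ and $\sigma_2$.

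Rank at least $6m$ would therefore give a certificate with $\max\{\alpha,\beta\}\ge m$. Contracting its opposite side gives $\Gamma_m$ together with a vertex adjacent to all its vertices. This graph contains $H$. □

**Torsos.** We use the following result.

**Theorem (Dang [7]).** *Let $H_1$ be a graph that becomes a forest after deleting two vertices. Let $H_2$ be a graph that becomes outerplanar after deleting one vertex. Let $H_3$ be a plane tree together with a cycle through its leaves in their planar order. There is an integer $k$ such that every 3-connected graph of pathwidth at least $k$ has $H_1$, $H_2$, or $H_3$ as a minor.*

**Lemma 6.** *For every apex-forest $H$ there is $k$ such that, if $G$ has no $H$ minor, then all its torsos have pathwidth less than $k$.*

*Proof.* Cycles and dipoles have pathwidth at most two. For the other torsos, take $H_1=H_2=H$, and form $H_3$ from a sufficiently high complete binary tree. Contracting the cycle of $H_3$ gives a complete binary tree and a vertex adjacent to all its leaves. This graph has an $H$ minor [12, 2.2]. □

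## 5 Algorithm Chain-Detour and Its Competitiveness

Suppose that all torsos have pathwidth less than $k$. We prove by induction on $h$ that $(G_\tau+e_\tau,s)$ is $\rho_h$-good whenever $\tau$ has rank $h$ and $s$ is one of its terminals. Here $\rho_{-1}:=1$, and at step $h$ we set
$$\rho:=3((k+4)!)^2(C_{k+4}+\rho_{h-1}),\qquad \rho_h:=4000\rho^2.$$

Fix a node $\tau_0$ of rank $h$, a terminal $s$, and weights $w$ on $G_{\tau_0}+e_{\tau_0}$. Nodes of rank $h$ in the subtree of $\tau_0$ are called *high*. They form a tree rooted at $\tau_0$.

### 5.1 Overview

The tree of high nodes may have arbitrary depth, so we cannot lose a constant factor at each level. We partition it into downward paths, called chains. Lemma 3 supplies a local algorithm for each chain.

Two difficulties remain. First, an optimal tree may pass through many nested graphs $G_\tau$, so the local instances may count the same path repeatedly. We define detours that are shared across levels. This develops the detour idea of [15] and the slack structure of [10].

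Second, the algorithm may reach one terminal of $G_\tau$ while the optimal tree uses the other. We assign a price to the second terminal and ensure that it can be reached for a constant times this price. Lemma 4 bounds the total price that must be charged to the optimal tree.

### 5.2 Definition

**Detours.** For each high node $\tau$ and each ordering $x,y$ of its terminals, we define a path $Q(\tau,x,y)$ from $x$ to $y$ in $G_\tau$, working upward.

In $G_\tau$, replace $G_\sigma$ by $e_\sigma$ for every high child $\sigma$. Call the arcs of these edges *child arcs*, and the remaining arcs *own arcs*. A child arc $(x',y')$ of $e_\sigma$ has weight $w(Q(\sigma,x',y'))$. Select a path from $x$ to $y$ minimizing
$$2\cdot(\text{weight of own arcs})+(\text{weight of child arcs}).$$
Expanding its child arcs into their detours gives $Q(\tau,x,y)$.

**Chains and prices.** The top node of a chain is its *leader*. Each leader $\tau$ has ordered terminals $u_\tau,v_\tau$, weights $0\le c_\tau\le w$ on $G_\tau$, and a *price* $p_\tau\ge0$. We maintain that $p_\tau$ is at most the $c_\tau$-distance from $u_\tau$ to $v_\tau$ in $G_\tau$.

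The first leader is $\tau_0$, with $u_{\tau_0}=s$ and $c_{\tau_0}=w$. Its price is the distance from $s$ to its other terminal in $G_{\tau_0}+e_{\tau_0}$.

Before any request arrives, process the leaders from the top down as follows. We omit the subscript $\tau$ from $u,v,c,p$.

1. Let $r$ be the distance from $u$ in $G_\tau$ under $c$, with an added arc $(u,v)$ of weight $p$. Thus $r(v)=p$. For $0\le t<p$, let $W_t$ be the component containing $v$ of $\hat G_\tau$ restricted to $\{r>t\}$. Let $W:=W_{p/4}$, or $W:=\emptyset$ if $p=0$.

2. The pair $(\{r\le t\},W_t)$ splits $\tau$ and every descendant with exactly one terminal in $W_t$. By Lemma 4(a), the high nodes of this kind are pairwise comparable. The *chain* of $\tau$ runs from $\tau$ to the lowest high node with exactly one terminal in $W$. If $p=0$, the chain is $\tau$ alone. Its *exits* are the high children of its nodes that lie outside the chain. Each exit has both or neither of its terminals in $W$.

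3. For an exit $\sigma$ with terminals $x,y$, where $r(x)\le r(y)$, let $\mu_\sigma$ be the measure of
$$\{t\in[p/4,p): x\notin W_t,\ y\in W_t\}.$$
We have $\mu_\sigma\le r(y)-r(x)\le c(Q(\sigma,x,y))$. Lower the weights along $Q(\sigma,x,y)$ proportionally, by $\mu_\sigma$ in total. These reductions are the *discounts of $\tau$*. Let $c'$ denote the resulting weights.

4. Let $d$ be the distance from $u$ in $G_\tau$ under $c'$, now with an added arc $(u,v)$ of weight $p/4$. Every exit $\sigma$ becomes a leader. Order its terminals so that $d(u_\sigma)\le d(v_\sigma)$, and set
$$p_\sigma:=d(v_\sigma)-d(u_\sigma),\qquad c_\sigma:=c'|_{G_\sigma}.$$
The triangle inequality gives the required bound on $p_\sigma$.

Let $N_\tau$ be $G_\tau+e_\tau$ with $G_\sigma$ replaced by $e_\sigma$ for every exit $\sigma$.

The torsos of a chain together have pathwidth less than $k+4$. To see this, add to the bags of each torso its terminals and those of the next chain node, and concatenate the decompositions. The graph $N_\tau$ arises from the glued torsos by substituting graphs of rank less than $h$. By induction and Lemma 3, $(N_\tau,u_\tau)$ is $\rho$-good.

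**Online part.** A leader $\tau$ is *opened* at a time when $u_\tau$ is reached. At that time we fix an arc set $Z_\tau$ whose purchase would make $v_\tau$ reached, with
$$w(Z_\tau)\le6\rho\,p_\tau.\tag{3}$$
Initially, $\tau_0$ is opened with a shortest path to $v_{\tau_0}$ as $Z_{\tau_0}$.

On opening $\tau$, start three simulations of a $\rho$-competitive algorithm on $(N_\tau,u_\tau)$, one for each
$$Q\in\{\emptyset,\ Q(\tau,u_\tau,v_\tau),\ Q(\tau,v_\tau,u_\tau)\}.$$
The simulation for $Q$ uses $c_\tau$, except that arcs of $Q$ have weight zero. Each arc of an exit edge $e_\sigma$ stands for a shortest path in $G_\sigma$ under these weights and has its weight. The arc $(u_\tau,v_\tau)$ of $e_\tau$ stands for $Z_\tau$ and has weight $w(Z_\tau)$. Its reverse is missing.

All actual purchases are made by one copy of Choose, with the original weights $w$ and $L=3$.

> **Serve$(\tau,x)$**, for $x\in V_{N_\tau}$
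>
> 1. Give $x$ to the three simulations of $\tau$.
> 2. For each simulation, form the union of its $Q$ and the arcs for which its current solution stands.
> 3. Pass these three sets to Choose.

> **Chain-Detour**, on request $x$
>
> 1. Set $\tau:=\tau_0$.
> 2. If $x\in V_{N_\tau}$, call Serve$(\tau,x)$ and return.
> 3. Let $\sigma$ be the exit for which $x$ is interior to $G_\sigma$. If $\sigma$ is open, go to Step 6.
> 4. Call Serve$(\tau,u_\sigma)$. Then find a cheapest arc set $Z$ whose purchase would make $v_\sigma$ reached.
> 5. If $w(Z)\le6\rho p_\sigma$, open $\sigma$ with $Z_\sigma:=Z$. Otherwise, call Serve$(\tau,v_\sigma)$, open $\sigma$ with $Z_\sigma:=\emptyset$, and mark $\sigma$ *forced*.
> 6. Set $\tau:=\sigma$ and go to Step 2.

### 5.3 Correctness

Let $\mathrm{ALG}$ be the weight of the bought arcs, and let $P$ be the total price of the forced leaders.

**Lemma 7.** *Chain-Detour reaches every request, and $6\rho P\le\mathrm{ALG}$.*

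*Proof.* When Serve$(\tau,x)$ is called, $u_\tau$ is reached, and buying $Z_\tau$ would reach $v_\tau$. Each of the three sets therefore reaches $x$. Steps 4 and 5 establish the conditions for opening $\sigma$.

For a forced $\sigma$, the call in Step 5 buys new arcs of weight at least $w(Z)>6\rho p_\sigma$. Different calls buy different arcs. □

**Lemma 8.** *For every leader $\tau$:*

*(a) its discounts total at most $p_\tau$, and $\mu_\sigma>0$ implies $V_{G_\sigma}\subseteq W$;*

*(b) $d\ge p_\tau/4$ on $W$, and each vertex of $G_\tau$ outside $W$ has a $d$-shortest path from $u_\tau$ that avoids $W$.*

*Proof.* The case $p=0$ is trivial, so let $p>0$. The function $r$ is nondecreasing along an $r$-shortest path from $u$. Thus such a path never leaves $W$ after entering it.

Exits are pairwise incomparable, so each $t$ contributes to at most one $\mu_\sigma$. If $\mu_\sigma>0$, then one terminal of $\sigma$ lies in $W$, and hence both do. A shortest path to an interior vertex passes through a terminal. This proves (a).

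Define $\tilde r$ to be $p/4$ on $W$ and $r$ elsewhere. We claim that $\tilde r$ increases along each arc by at most the weight of that arc in Step 4. This is clear for $(u,v)$ and for arcs inside $W$. All other arcs are undiscounted by (a). For those with tail outside $W$, use $\tilde r\le r$. An arc leaving $W$ has a head with $r\le p/4$. This proves the claim, and so $d\ge\tilde r$.

An $r$-shortest path to a vertex outside $W$ avoids $W$ and attains this bound. This proves (b). □

### 5.4 Competitiveness

Fix a request sequence and an optimal out-tree $T$.

**Sharing detours.** We say that $T$ *crosses* a high node $\tau$ from $x$ to $y$ if it contains a path inside $G_\tau$ from terminal $x$ to terminal $y$. In that case, set $Q_\tau:=Q(\tau,x,y)$. If $\tau$ is not crossed, set $Q_\tau:=\emptyset$. Let $U:=\bigcup_\tau Q_\tau$.

For a crossed $\tau$, view both $Q_\tau$ and the crossing path of $T$ as paths of own arcs and child arcs. A child is *inherited* if the same arc of its virtual edge lies on both paths. Its detour is then contained in $Q_\tau$. Every other crossed high node is *fresh*.

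**Lemma 9.** *We have $w(U)\le\Phi\le4w(T)$, where $\Phi:=\sum_{\sigma\text{ fresh}}w(Q_\sigma)$.*

*Proof.* The first inequality follows by moving upward through inherited nodes. For the second, let $\tau$ be crossed from $x$ to $y$. Let $o$ and $o'$ be the weights of the own arcs of the detour and of the crossing path, respectively. Let $g$ be the weight of their common child arcs. Let $a$ and $a'$ be the respective weights of their remaining child arcs. The choice of the detour gives
$$2o+a\le2o'+a'.\tag{4}$$

Let $X$ be the set reachable from $x$ using only own arcs of the two paths and common child arcs. Suppose that $y\notin X$. On each path, take the arc following its last vertex in $X$. These are child arcs, and neither is common. Both leave $X$, so they belong to different children. The vertices after these arcs form a connected set $Y$ containing $y$ and disjoint from $X$. The pair $(X,Y)$ contradicts Lemma 4(a).

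Thus $y\in X$. Comparing the detour with the resulting path gives $2o+a+g\le2(o+o')+g$, so $a\le2o'$. Together with (4), this yields
$$w(Q_\tau)=o+a+g\le2o'+a'/2+g.$$

Sum over all crossed nodes. The terms $g$ cancel the inherited nodes on the left. The terms $o'$ total at most $w(T)$, and the terms $a'$ total at most $\Phi$. Hence $\Phi\le2w(T)+\Phi/2$. □

**Local trees.** A leader $\tau$ is *forward* if $T$ crosses it from $u_\tau$ to $v_\tau$. It is *fed* if $v_\tau\in V_T$ and it is not forward. In the latter case, no arc of $T$ inside $G_\tau$ enters $v_\tau$.

Take the part of $T$ in $G_\tau$, add $u_\tau$, and delete any arc entering $u_\tau$. If $\tau$ is fed, add the arc $(u_\tau,v_\tau)$ of $e_\tau$. Finally, delete the interiors of the exits, replacing each remaining crossing by the corresponding virtual arc. The result is an out-tree $T_\tau$ in $N_\tau$, rooted at $u_\tau$ and containing $V_T\cap V_{N_\tau}$.

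Let $w_\tau$ be the weight of the arcs of $T$ that lie in $G_\tau$ but in no graph of an exit. Then $\sum_\tau w_\tau\le w(T)$. From here on, sums over $\tau$ range over leaders.

**Lemma 10.** *The prices of the forward leaders total at most $\frac{20}3w(T)$.*

*Proof.* Let $\tau$ be forward. For each $t\in[p_\tau/4,p_\tau)$, the path from $u_\tau$ to $v_\tau$ in $T_\tau$ has an arc $(x,y)$ entering $W_t$. This arc satisfies $r(x)\le t<r(y)$.

An arc of $G_\tau$ does so for a set of $t$ of measure at most its weight. An arc of an exit $\sigma$ does so either for no $t$, or for a set of measure $\mu_\sigma$. In the latter case, the discount $\mu_\sigma$ was taken on $Q(\sigma,x,y)\subseteq U$. Therefore
$$\tfrac34p_\tau\le w_\tau+(\text{discounts of $\tau$ on arcs of }U).$$

The leaders whose graphs contain a given arc are nested, and each passes its discounted weights to the next. Thus all discounts on an arc total at most its original weight. Sum the inequality and apply Lemma 9. □

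**Charging prices.** Using the function $d$ of the leader $\tau$, define
$$A_\tau:=\sum_{(x,y)\in T_\tau}(d(y)-d(x))^+.$$
This equals the integral, over $t\ge0$, of the number of components of $T_\tau$ restricted to $\{d>t\}$.

Suppose that an exit $\sigma$ has exactly one terminal $x_\sigma$ in $T_\tau$, and let $y_\sigma$ be its other terminal. Take a $d$-shortest path from $u_\tau$ to $y_\sigma$, avoiding $W$ if $y_\sigma\notin W$. Let $q_\sigma$ be its last vertex in $T_\tau$, and let $S_\sigma$ be its segment from $q_\sigma$ to $y_\sigma$.

**Lemma 11.** *For each leader $\tau$,*
$$\sum_{\sigma:\ v_\sigma\in V_{T_\tau}}p_\sigma\le2A_\tau
\qquad\text{and}\qquad
\sum_\sigma(d(x_\sigma)-d(q_\sigma))^+\le2A_\tau.$$
*Both sums range over exits of $\tau$, the second over those with exactly one terminal in $T_\tau$.*

*Proof.* For $t\ge0$, let $X_t$ consist of $\{d\le t\}$ and the vertices of all $S_\sigma$ with $d(q_\sigma)\le t$. This set is connected in $\hat G_\tau$. It is disjoint from every component $Y$ of $T_\tau$ restricted to $\{d>t\}$. By Lemma 4(b), each pair $(X_t,Y)$ splits at most two exits.

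An exit in the first sum is split by such a pair whenever $d(u_\sigma)\le t<d(v_\sigma)$. An exit in the second sum is split whenever $d(q_\sigma)\le t<d(x_\sigma)$. Integrating proves both inequalities. □

**Lemma 12.** $\sum_\tau A_\tau\le16\,w(T)$.

*Proof.* Arcs of $G_\tau$ contribute at most $w_\tau$ to $A_\tau$. The arc of $e_\tau$ occurs only if $\tau$ is fed, and contributes at most $p_\tau/4$. An arc of an exit $\sigma$ contributes only if $\sigma$ is forward, and then contributes $p_\sigma$.

Let $A:=\sum_\tau A_\tau$. If $\tau_0$ is fed, its price is at most $w(T)$. By Lemma 11, the prices of the other fed leaders total at most $2A$. Lemma 10 now gives
$$A\le w(T)+\tfrac{20}3w(T)+\tfrac14\bigl(w(T)+2A\bigr),$$
which implies the claim. □

**Comparison with the optimal tree.** Set $\pi_\tau:=p_\tau$ if $T_\tau$ meets the set $W$ of $\tau$, and $\pi_\tau:=0$ otherwise. Lemma 8(b) gives $\pi_\tau\le4A_\tau$, so
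$$\sum_\tau\pi_\tau\le64\,w(T).\tag{5}$$

Let $P_\tau$ be the total price of the forced exits of $\tau$. Let $\Phi_\tau$ be the contribution to $\Phi$ of the fresh nodes whose parents are in the chain of $\tau$.

**Lemma 13.** *For an opened leader $\tau$, the simulation with $Q=Q_\tau$ has offline optimum at most*
$$w_\tau+\Phi_\tau+2A_\tau+8\rho\pi_\tau+P_\tau.$$

*Proof.* Its requests are original requests in $N_\tau$, the vertices $u_\sigma$ of opened exits, and the vertices $v_\sigma$ of forced exits. Every opened exit has an interior request, and therefore has a terminal in $T_\tau$.

We obtain a feasible solution from $T_\tau$ by adding $S_\sigma$ in two cases: when $\sigma$ is opened and $y_\sigma=u_\sigma$, and when $\sigma$ is forced and $y_\sigma=v_\sigma$. In these paths, crossings of exits are replaced by virtual arcs.

The arcs of $T_\tau$ in $G_\tau$ cost at most $w_\tau$. An arc of $T_\tau$ belonging to an exit $\sigma$ costs at most $w(Q_\sigma\setminus Q_\tau)$. Moving upward through inherited nodes shows that $Q_\sigma$ lies either in $Q_\tau$ or in a detour counted by $\Phi_\tau$. Detours of different exits are arc-disjoint, so these arcs cost at most $\Phi_\tau$ in total.

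Under the weights defining $d$, the path $S_\sigma$ has length $d(y_\sigma)-d(q_\sigma)$. This is at most $(d(x_\sigma)-d(q_\sigma))^+$, plus $p_\sigma$ if $y_\sigma=v_\sigma$. By Lemma 11, the added paths have total length at most $2A_\tau+P_\tau$.

It remains to restore the discounts of $\tau$ and to pay for $e_\tau$. Restoring the discounts adds at most $\mu_\sigma$ to each of the two arcs of an exit $\sigma$. By Lemma 8(a) and (3), the total additional cost is at most $2p_\tau+6\rho p_\tau\le8\rho p_\tau$.

This proves the lemma unless $p_\tau>0$ and $T_\tau$ avoids $W$. In that case, both terminals of every opened exit lie outside $W$, so the added paths also avoid $W$. They use no discounted arc. Since $v_\tau\in W$, the solution does not use $e_\tau$ either. The additional cost is then zero. □

**Lemma 14.** $\mathrm{ALG}\le4000\rho^2\,w(T)$.

*Proof.* For each opened leader $\tau$, take the arcs for which the final solution of its simulation with $Q=Q_\tau$ stands. Let $F^*$ be the union of these sets and $U$. Simulated solutions only grow, so $F^*$ contains a member of every list passed to Choose.

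An arc of $F^*\setminus U$ is paid for in one of these simulations, say that of $\tau$. It is paid for either in full, as part of $Z_\tau$, or at its weight under $c_\tau$. In the second case, the shortfall consists of discounts of leaders $\tau'$ above $\tau$.

If $\tau'$ discounts this arc, the exit of $\tau'$ containing the arc is opened. By Lemma 8(a), that exit lies in the set $W$ of $\tau'$. Since $T$ contains one of its terminals, $\pi_{\tau'}=p_{\tau'}$. All shortfalls together are therefore at most $\sum_{\tau'}\pi_{\tau'}$.

By Lemmas 9, 12, and 13 and by (5),
$$w(F^*)\le4w(T)+64w(T)+\rho\bigl((1+4+32+512\rho)\,w(T)+P\bigr)\le617\rho^2w(T)+\rho P.$$
Lemmas 1 and 7 give
$$\mathrm{ALG}\le3w(F^*)\le1851\rho^2w(T)+\mathrm{ALG}/2.$$
The claim follows. □

This completes the induction on $h$. If a graph excludes an apex-forest $H$, Lemmas 5 and 6 bound $h$ and $k$ in terms of $H$ for each 2-connected block. Blocks consisting of one edge are 1-good. Combining the blocks proves the following.

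**Theorem 2.** *For every apex-forest $H$, there is a constant $\rho_H$ such that the online directed Steiner tree problem has a deterministic $\rho_H$-competitive algorithm on every graph with no $H$ minor, for all non-negative arc weights and every root.*

## 6 Lower Bounds for Arbitrary Algorithms

**Overview.** A directed apex-forest can represent the nested form of Meyerson's parking permit problem [16]. We adapt his deterministic and randomized adversaries and include the proofs for completeness. A logarithmic version of the deterministic bound also appears in [17].

**Definition of graph.** Take the complete $b$-ary tree of height $h$, with arcs of weight zero directed toward the leaves. Add a root $s$ with an arc of weight $2^i$ to every vertex of height $i$. All other arcs are missing. The underlying graph $G_{b,h}$ is an apex-forest.

Only leaves will be requested. By postponing purchases, we may assume that an algorithm owns the arcs of weight zero and otherwise buys only when an unreached leaf is requested. It then buys one arc, from $s$ to that leaf or to one of its ancestors.

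**Lemma 15.** *Every deterministic algorithm on $G_{4,h}$ has ratio at least $(h+1)/3$.*

*Proof.* Repeatedly request the leftmost unreached leaf until none remains. Let $n_j$ be the number of purchases at height $j$. Let $N_i$ be the number of vertices of height $i$ whose subtrees contain a request. The optimum $\mathrm{OPT}$ is at most $2^iN_i$ for each $i$.

For a vertex counted by $N_i$, either a request in its subtree triggers a purchase at height at least $i$, or all its $4^i$ leaves are covered by lower purchases. Thus
$$N_i\le\sum_{j\ge i}n_j+\sum_{j<i}4^{j-i}n_j.$$
Multiplying by $2^i$ and summing gives $(h+1)\mathrm{OPT}\le3\sum_j2^jn_j=3\,\mathrm{ALG}$. □

**Lemma 16.** *Randomized algorithms have unbounded ratio on the graphs $G_{b,h}$, even against oblivious adversaries.*

*Proof.* Generate requests recursively from the top of the tree. At a leaf, request it. At any other vertex, process its first child. After each child, continue to the next one, if there is one, with probability $1/2$. The expected number of requests is $(2-2^{1-b})^h$, which is at least $2^{h-1}$ for large $b$.

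Condition on the history up to a request. The expected number of requests from then on in the subtree of its ancestor of height $i$, including the current one, is at most $1+\sum_{j<i}2^j=2^i$. Each purchase therefore costs at least the expected number of requests it covers. Every deterministic algorithm has expected cost at least $2^{h-1}$.

Let $\xi$ satisfy $\Pr[\xi=j]=2^{-j}$ for $j\ge1$. Define $X_0:=1$. Let $X_i$ be the minimum of 1 and half the sum of $\xi$ independent copies of $X_{i-1}$. Then $\mathrm{OPT}/2^h$ is stochastically at most $X_h$.

Since $\mathbb E\xi=2$, the sequence $\mathbb EX_i$ is nonincreasing. If $\mathbb EX_{i-1}\ge\varepsilon$, each copy is at least $\varepsilon/2$ with probability at least $\varepsilon/2$. The half-sum is then at least 2 with probability at least $\delta:=(\varepsilon/4)^{\lceil8/\varepsilon\rceil}$. This gives $\mathbb EX_i\le\mathbb EX_{i-1}-\delta$. Hence $\mathbb EX_h\to0$, and Yao's principle completes the proof. □

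The graph $G_{4,h}$ has at most $4^{h+1}$ vertices, so we obtain the following.

**Theorem 3.** *On apex-forests with $n$ vertices, the deterministic competitive ratio of the online directed Steiner tree problem is $\Omega(\log n)$. The randomized ratio against oblivious adversaries is unbounded as $n$ grows.*

Instances on a minor can be simulated on the original graph. Theorems 2 and 3 therefore give the characterization.

**Theorem 4.** *For any class $\mathcal C$ of graphs, the following are equivalent.*

1. *Some apex-forest is a minor of no graph in $\mathcal C$.*
2. *The deterministic competitive ratio of the online directed Steiner tree problem is bounded over all graphs in $\mathcal C$, all non-negative arc weights, and all roots.*
3. *The randomized competitive ratio against oblivious adversaries is bounded over the same instances.*
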